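# Generic Complexity of Finite-Difference Multiobjective Descent on Compact Sets: The Worst-Start Exponent Is 1 − 1/min{m, n}

Claude

*Autonomous unpublished manuscript*

**Abstract** The finite-difference quadratic regularization method of Barbosa, Lopes, Santos, Serra and Silva reaches an $\epsilon$-Pareto-critical point in $\mathcal O(\epsilon^{-2})$ iterations. We determine how far this exponent can be lowered when the problem is generic but the starting points are arbitrary. Let $F:\mathbb R^n\to\mathbb R^m$ be $C^\infty$ with Lipschitz gradients, and let $r=\min\{m,n\}\ge2$. For almost every matrix $A$, every compact set $K$ and every $\eta>0$, each run on $F(x)+Ax$ started in $K$ has $\mathcal O(\epsilon^{-(1-1/r)-\eta})$ iterates in $K$ that are not $\epsilon$-critical. For analytic $F$, a power of $\log(1/\epsilon)$ replaces $\epsilon^{-\eta}$. Conversely, on a nonempty open set of problems, suitable starting points, depending on $\epsilon$, force $\Omega(\epsilon^{-(1-1/r)})$ iterations. The constants depend on the problem. We also show that the test problem used by those authors is exceptional: it requires $\Omega(\epsilon^{-2/3})$ iterations from suitable starting points.

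## 1 Introduction

For a smooth function $f:\mathbb R^n\to\mathbb R$, gradient descent and its finite-difference versions [8] need $\mathcal O(\epsilon^{-2})$ iterations to obtain $\|\nabla f(x)\|\le\epsilon$. This bound is sharp [2,3], and slow examples for regularization methods are not isolated [17]. On a fixed compact set, however, slowness is fragile. By Sard's theorem, almost every linear perturbation of a $C^\infty$ function has only nondegenerate critical points. A bounded run of gradient descent then needs only $\mathcal O(\log(1/\epsilon))$ iterations, wherever it starts.

We study the corresponding question for the multiobjective problem
$$\min_{x\in\mathbb R^n}F(x),\qquad F=(f_1,\dots,f_m).$$
The steepest descent method of [6] has complexity $\mathcal O(\epsilon^{-2})$ [7], and oracle lower bounds are given in [14]. Barbosa et al. [1] prove the same iteration bound for a method that uses forward differences, inexact directions and a nonmonotone acceptance test. In their experiments, with $m=n=2$, the iteration counts vary widely with the starting point. They report that steepest descent is much slower from a few starts, that they did not see this effect for their own method, and that its cause remains to be investigated.

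Our results show that, with several objectives, polynomially slow starts can survive every small perturbation, for both methods. They also identify the exponent. Let $r=\min\{m,n\}\ge2$, and let $F$ be $C^\infty$ with Lipschitz gradients.

- After almost every linear perturbation of $F$, the number of iterates in a compact set that are not $\epsilon$-critical is $\mathcal O(\epsilon^{-(1-1/r)-\eta})$ for every $\eta>0$, uniformly over starts in that set (Theorem 1).
- On a nonempty set of problems that is open in the $C^{r+1}$ topology, some starts require $\Omega(\epsilon^{-(1-1/r)})$ iterations (Theorem 2 and Corollary 1).

These statements concern a fixed problem as $\epsilon\to0$. They do not conflict with the dimension-free bounds in [2,14], whose examples change with $\epsilon$.

The study of Pareto critical sets of generic maps goes back to Smale [15]. The example behind our lower bound is the classical singularity of Whitney [18] and Morin [13]. Mather [12] and Ichiki [9] showed that generic projections and linear perturbations give qualitative transversality properties. To our knowledge, the generic complexity exponent has not been determined before.

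The main difficulty is the upper bound, because generic singularities have no finite smooth classification in high dimensions. We combine Yomdin's technique of polynomial approximation on small cubes [19] and Kurdyka's decomposition theorem [10,11] with the following observation. If several nearly critical points have nearly equal objective vectors, then their coordinates along any axis are approximate eigenvalues of a single $r\times r$ matrix. The exponent $1/r$ comes from the degree of its characteristic polynomial.

Section 2 fixes notation and states the facts we use from tame geometry. Section 3 contains the geometric estimates. Section 4 recalls the method and proves the complexity bounds. Section 5 treats the test problem of [1].

## 2 Preliminaries and Notations

Throughout, $r=\min\{m,n\}\ge2$. Vector norms are Euclidean and matrix norms are spectral, unless indicated. We write $[x]_a$ for the $a$-th coordinate of $x$, $JF$ for the Jacobian of $F$, and $\Delta_m$ for the unit simplex. Cubes are closed and parallel to the axes. The letter $C$ denotes positive constants that may change from line to line.

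The criticality measure of [1] is
$$\gamma_F(x):=\min_{\lambda\in\Delta_m}\|\lambda^TJF(x)\|,$$
and $x$ is *$\epsilon$-critical* if $\gamma_F(x)\le\epsilon$. For $A\in\mathbb R^{m\times n}$, put $F_A(x):=F(x)+Ax$.

If $\gamma_F(x)>0$, the minimum is attained by some $\lambda$ with at most $r$ nonzero entries. Indeed, the least-norm point $g\ne0$ of the convex hull of the gradients is a convex combination of gradients lying in the hyperplane $\{v:\langle v,g\rangle=\|g\|^2\}$. Carathéodory's theorem in this hyperplane shows that $n$ of them suffice.

A *$\delta$-chain* of $F$ in a compact set $K$ is a sequence $z_1,\dots,z_N\in K$ such that
$$0<\gamma_F(z_j)\le\delta\quad(j\le N),\qquad f_i(z_{j+1})\le f_i(z_j)-\delta^2\quad(i\le m,\ j<N).$$
Its largest possible length is denoted by $N(F,K,\delta)$.

*Definable* means definable in the o-minimal structure $\mathbb R_{\rm an}$. Semialgebraic sets and restrictions of real analytic functions to cubes are definable. So is everything obtained from them by Boolean operations and quantification over real variables. A family is definable if it is jointly definable in its variables and finitely many real parameters. We use three known facts; see [4,5] for the first two and [10,11] for the third.

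**(F1)** Definable sets are Lebesgue measurable. A definable family of nonempty sets has a definable selection.

**(F2)** A definable function on $(0,1)^r$ is $C^1$ on an open set of full measure. For a definable family of functions on $(0,1)$, there is $N_0$ such that each member is continuous and monotone on each interval left after removing at most $N_0$ points.

**(F3)** For each $d$ there is $M(d)\ge1$ with the following property. Given a definable family of subsets of $\mathbb R^d$, there is $N_1$ such that every member is a union of at most $N_1$ pieces, and any two points $X,Y$ of a piece are joined within that piece by an arc of length at most $M(d)\|X-Y\|$.

We fix
$$M:=M(n+r),\qquad \kappa:=\frac1{2M\sqrt{r+1}}.$$

## 3 Auxiliary results

We work under two assumptions. The first is assumption A1 of [1].

**A1.** *Each $\nabla f_i$ is $L$-Lipschitz continuous on $\mathbb R^n$.*

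**S.** *$F$ is of class $C^\infty$.*

Both are inherited by $F_A$. No lower bound on the objectives is needed, because we count iterates in compact sets.

The first lemma is standard. It says that a small definable function has a small gradient on average.

**Lemma 1** *For every definable family of bounded functions $h:[0,1]^r\to\mathbb R$, there is $C$ such that each member satisfies $\int_{[0,1]^r}\|\nabla h\|\le C\sup|h|$.*

*Proof* By (F2), the integral of $|\partial_lh|$ along any segment parallel to the $l$-th axis is at most $2(N_0+1)\sup|h|$. Integrate in the other variables and sum over $l$. □

For the next two lemmas, fix $K=[-R,R]^n$ and a finite-dimensional space $V$ of real analytic functions on $\mathbb R^n$ that contains the linear functions. Consider the following data:

- a map $G=(g_1,\dots,g_r)\in V^r$ and a number $\alpha>0$;
- a cube $Q\subset K$ of diameter at most $\kappa/(2M)$;
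- a matrix $W=\operatorname{diag}(w)$, where $w\in(0,1]^r$ and $\max_iw_i=1$.

Define the compact set
$$Z(G):=\{x\in Q:\ \|\mu^TW\,JG(x)\|\le\alpha\text{ for some }\mu\in[1,1+\kappa]^r\}.$$
For $1\le a\le n$, let $\ell_a(G)$ be the maximum of $\min_{j\ne j'}|[z_j]_a-[z_{j'}]_a|$ over all tuples satisfying
$$z_0,\dots,z_r\in Z(G),\qquad \|W(G(z_j)-G(z_0))\|\le\alpha\quad(0\le j\le r).\tag{1}$$
Put $\ell_a(G)=0$ if $Z(G)$ is empty. These objects depend definably on $(G,\alpha,Q,w)$.

The next result bounds the length of a decreasing sequence in $Z(G)$ in terms of the numbers $\ell_a(G)$.

**Lemma 2** *There is $C$, independent of $(G,\alpha,Q,w)$, with the following property. If $\nu>0$ and $y_1,\dots,y_N\in Z(G)$ satisfy $g_i(y_{j+1})\le g_i(y_j)-\nu$ for all $i$ and all $j<N$, then*
$$N\le C\Big(1+\frac{\alpha}{\nu}\sum_{a=1}^n\ell_a(G)\Big).$$

*Proof* Apply (F3) to the family of sets
$$\{(\alpha x/\kappa,\ WG(x)):x\in Z(G)\}\subset\mathbb R^{n+r}.$$
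Suppose that $N'\ge2$ of the points $y_j$ correspond to the same piece. Let $x$ be the first and $y$ the last of them, and put $D:=\sum_iw_i(g_i(x)-g_i(y))$. All terms of this sum are positive and $\max_iw_i=1$. Hence
$$D\ge(N'-1)\nu,\qquad D\ge\|W(G(x)-G(y))\|.$$
The images of $x$ and $y$ are therefore joined in the piece by an arc of length
$$\Lambda\le M\big(\alpha\|x-y\|/\kappa+D\big).\tag{2}$$

Parametrize this arc by length as $(\alpha z(t)/\kappa,Y(t))$, where $Y=WG(z)$. For almost every $t$, choosing $\mu$ from the definition of $z(t)\in Z(G)$ gives
$$\Big|\sum_i\dot Y_i\Big|\le|\mu^TW\,JG(z)\dot z|+\Big|\sum_i(\mu_i-1)\dot Y_i\Big|\le\alpha\|\dot z\|+\kappa\sqrt r\,\|\dot Y\|\le\kappa\sqrt{r+1}=\frac1{2M}.$$
Thus $D\le\Lambda/(2M)$. Together with (2) and the bound on the diameter of $Q$, this yields
$$\Lambda\le\frac{2M\alpha}{\kappa}\|x-y\|\le\alpha,\qquad D\le\frac\alpha\kappa\|x-y\|.$$

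Choose $a$ with $|[x-y]_a|\ge\|x-y\|/\sqrt n$. By continuity, the curve $z$ contains $r+1$ points whose $a$-th coordinates are equally spaced from $[x]_a$ to $[y]_a$. They satisfy (1), because $\Lambda\le\alpha$. It follows that $\|x-y\|\le r\sqrt n\,\ell_a(G)$, and so
$$(N'-1)\nu\le r\sqrt n\,\alpha\,\ell_a(G)/\kappa.$$
Summing over the at most $N_1$ pieces completes the proof. □

The following estimate is the main step of the upper bound.

**Lemma 3** *Fix $\Gamma>0$ and $a\in\{1,\dots,n\}$. For $\xi\in[0,1]^r$, let $G^\xi(x):=G(x)+[x]_a\,\xi$. There is $C$ such that, for all data $(G,\alpha,Q,w)$ with $|g_i|\le\Gamma$ on $Q$ for every $i$,*
$$\int_{[0,1]^r}\ell_a(G^\xi)\,d\xi\le C\alpha^{1/r}.$$

*Proof* By (F1), choose points $z_0(\xi),\dots,z_r(\xi)$ attaining $\ell_a(G^\xi)$, definably in $\xi$ and in the data. If $Z(G^\xi)$ is empty, let all of them be the center of $Q$. Define the maps
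$$u(\xi):=G^\xi(z_0(\xi)),\qquad h_j(\xi):=W\big(G^\xi(z_j(\xi))-u(\xi)\big),$$
which take values in $\mathbb R^r$, and put
$$E(\xi):=\sum_{j=0}^r\big(2\sqrt r\,\|Jh_j(\xi)\|+\alpha\|Jz_j(\xi)\|\big).$$
We have $\|h_j\|\le\alpha$, while $z_j$ and $u$ are bounded independently of the data. Lemma 1, applied to each component, gives
$$\int E\le C\alpha,\qquad\int(R+\|Ju\|)\le C.\tag{3}$$

Fix $\xi$ at which all $z_j$ are differentiable and $\ell_a(G^\xi)>0$. Put $t_j:=[z_j(\xi)]_a$ and $U:=Ju(\xi)\in\mathbb R^{r\times r}$. By the chain rule,
$$Jh_j=W\big(t_jI-U+JG^\xi(z_j)\,Jz_j\big),$$
where $JG^\xi$ is the Jacobian with respect to $x$. Choose $\mu$ from the definition of $z_j\in Z(G^\xi)$, and multiply on the left by $\mu^T$. Since $\|\mu\|\le2\sqrt r$, we obtain
$$\|\mu^TW(t_jI-U)\|\le2\sqrt r\,\|Jh_j\|+\alpha\|Jz_j\|\le E.$$
As $\|W\mu\|\ge1$, the smallest singular value of $t_jI-U$ is at most $E$. The other singular values are at most $R+\|U\|$. Consequently, $\chi(t):=\det(tI-U)$ satisfies
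$$|\chi(t_j)|\le E\,(R+\|U\|)^{r-1},\qquad j=0,\dots,r.$$

The polynomial $\chi$ is monic of degree $r$. Comparing leading coefficients in Lagrange's interpolation formula gives
$$1=\sum_{j=0}^r\frac{\chi(t_j)}{\prod_{j'\ne j}(t_j-t_{j'})}\le\frac{(r+1)\,E\,(R+\|U\|)^{r-1}}{\ell_a(G^\xi)^r}.$$
Hence, for almost every $\xi$,
$$\ell_a(G^\xi)\le\big((r+1)E\big)^{1/r}(R+\|Ju\|)^{1-1/r}.$$
The conclusion follows from Hölder's inequality and (3). □

We can now bound the chains of almost every linear perturbation.

**Lemma 4** *Suppose that S holds. For almost every $A\in\mathbb R^{m\times n}$, every compact set $K$ and every $\eta>0$, there is $C$ such that*
$$N(F_A,K,\delta)\le C\delta^{-(1-1/r)-\eta},\qquad\delta=2^{-l},\quad l=0,1,\dots$$
*If $F$ is real analytic, the right-hand side can be replaced by $C\delta^{-(1-1/r)}(l+1)^{r+1}$.*

*Proof* It suffices to treat $K=[-R,R]^n$ with $R$ a positive integer, and $A$ in a unit cube $\mathcal B\subset\mathbb R^{m\times n}$ with integer vertices. Let $\Gamma$ bound the absolute values and gradient norms of the components of $F_A$ on $K$, for all $A\in\mathcal B$. Fix $\delta=2^{-l}$.

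*Approximation.* We divide $K$ into $n_\delta$ cubes $Q$ of diameter at most $\kappa/(2M)$, and choose $P_Q\in V^m$ such that
$$|f_i-P_{Q,i}|\le\delta^2/4,\qquad\|\nabla f_i-\nabla P_{Q,i}\|\le\delta\quad\text{on }Q.\tag{4}$$
If $F$ is analytic, let $V$ be spanned by the $f_i$ and the linear functions. Then we can take $P_Q=F$ and $n_\delta\le C$. In general, fix an integer $q\ge1$ and let $V$ consist of the polynomials of degree at most $q$. Taylor polynomials satisfy (4) on cubes whose side is a small constant times $\delta^{2/q}$. In this case $n_\delta\le C\delta^{-2n/q}$.

*Labels.* Let $z$ be a point of a $\delta$-chain of $F_A$, and choose a cube $Q$ containing it. Since $\gamma_{F_A}(z)>0$, an optimal multiplier is supported in a set $\mathcal J$ of $r$ indices. Divide this multiplier by its largest entry, which is at least $1/r$. Then raise to $\delta$ every entry in $\mathcal J$ that is smaller than $\delta$. Call the result $\lambda\in[\delta,1]^{\mathcal J}$, and put
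$$G_A(x):=\big(P_{Q,i}(x)+A_ix\big)_{i\in\mathcal J},$$
where $A_i$ is the $i$-th row of $A$. By construction and (4),
$$\|\lambda^TJG_A(z)\|\le r\delta+r\Gamma\delta+r\delta=:\alpha.$$
Let $w_i$ be the largest integer power of $1+\kappa$ not exceeding $\lambda_i$. Then $\max_iw_i=1$, and $z\in Z(G_A)$ for the data $(\alpha,Q,w)$.

Give $z$ the label $(Q,\mathcal J,w)$. Since $\delta/(1+\kappa)<w_i\le1$, all labels belong to a set that is independent of $A$ and has at most $Cn_\delta(l+1)^{r-1}$ elements.

*Counting.* By (4), every component of $G_A$ decreases by at least $\delta^2/2$ between successive chain points with the same label. Lemma 2 gives
$$N(F_A,K,\delta)\le H_l(A):=C\sum_{(Q,\mathcal J,w)}\Big(1+\delta^{-1}\sum_{a=1}^n\ell_a(G_A)\Big).$$
The function $H_l$ is measurable. To integrate $\ell_a(G_A)$ over $\mathcal B$, integrate first in the $r$ entries $A_{ia}$, $i\in\mathcal J$, and apply Lemma 3 with the bound $\Gamma+1$. This yields
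$$\int_{\mathcal B}H_l(A)\,dA\le CB_l,\qquad B_l:=n_\delta\,(l+1)^{r-1}\delta^{-(1-1/r)}.$$
The series $\sum_l H_l(A)/((l+1)^2B_l)$ is therefore integrable, and so it is finite almost everywhere. For almost every $A$, we conclude that $H_l(A)\le C(A)(l+1)^2B_l$ for all $l$.

This proves the analytic case. In the general case, discard the null sets corresponding to all $q$, and choose $q$ with $2n/q<\eta$. □

### 3.1 Valley points

We now describe the local configuration that slows down descent.

**Definition 1** Let $p\ge2$ be an integer. A point $x^*$ is a *valley point of order $p$* of $F$ if there are smooth local coordinates $(t,u,y)\in\mathbb R\times\mathbb R^{r-1}\times\mathbb R^{n-r}$, centered at $x^*$, in which the functions $\varphi_i:=f_i-f_i(x^*)$ satisfy:

- (V1) $\varphi_i=u_i$ and $\partial_{u_i}\varphi_r(0)<0$ for $i<r$;
- (V2) $\nabla_y\varphi_r(t,u,0)=0$, and $\nabla_y^2\varphi_r(0)$ is positive definite;
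- (V3) $\varphi_r(t,0,0)=c_*t^{p+1}+\mathcal O(|t|^{p+2})$ with $c_*>0$;
- (V4) $\partial_t\varphi_i(0)>0$ for $i>r$.

Condition (V2) is vacuous if $n=r$, and (V4) is vacuous if $m=r$. The next lemma compares the criticality measure with the slope $\omega(t,u):=\partial_t\varphi_r(t,u,0)$ of the valley.

**Lemma 5** *Suppose that S holds and that $x^*$ is a valley point. There is $C$ such that every point $x$ near $x^*$ with $\omega(t,u)>0$ satisfies*
$$\omega(t,u)/C\le\gamma_F(x)\le C\big(\omega(t,u)+\|y\|\big).$$

*Proof* A smooth change of coordinates alters $\gamma_F$ locally by a bounded factor, so we compute gradients in $(t,u,y)$. Near the origin, smoothness and (V2) give
$$|\partial_t\varphi_r-\omega|\le C\|y\|,\qquad\|y\|/C\le\|\nabla_y\varphi_r\|\le C\|y\|.\tag{5}$$
Weights proportional to $(-\partial_{u_1}\varphi_r,\dots,-\partial_{u_{r-1}}\varphi_r,1,0,\dots,0)$ are nonnegative and cancel the $u$-components of the gradients. The upper bound now follows from (5).

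For the lower bound, take $\lambda\in\Delta_m$, and put $g:=\sum_i\lambda_i\nabla\varphi_i$ and $\nu:=\sum_{i\ge r}\lambda_i$. The $u$-components of $g$ have sum at least $1-C_0\nu$, for a constant $C_0$. If $\nu\le1/(2C_0)$, then $\|g\|$ is bounded below by a positive constant. This suffices because $\omega$ is bounded.

Suppose that $\nu>1/(2C_0)$. If $m=r$, the $(t,y)$-part of $g$ is $\nu(\partial_t\varphi_r,\nabla_y\varphi_r)$, whose norm is at least $\omega/C$ by (5). Otherwise $n=r$ and there is no variable $y$. By (V4), the $t$-component of $g$ is then at least $\nu\min\{\omega,1/C\}$, which again suffices. □

Valley points of order $r$ cannot always be removed by perturbation. Write $x=(t,u,y)$, and let $F^0$ be a smooth map given on the closed unit ball $\mathbb B$ by
$$f_i^0=u_i\ \ (i<r),\qquad f_r^0=t^{r+1}+\sum_{i=1}^{r-1}u_i(t^i-1)+\|y\|^2,\qquad f_i^0=t\ \ (i>r).$$
Using a cutoff function, we arrange that every component equals $\|x\|^2$ outside $2\mathbb B$. Then $F^0$ satisfies A1 and is bounded below. On $\mathbb B$, its first $r$ components are Morin's normal form [13], up to a linear change in the target and the term $\|y\|^2$. We verify the persistence that we need directly.

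**Lemma 6** *There is $\delta_0>0$ such that every $F$ satisfying S and $\|F-F^0\|_{C^{r+1}(\mathbb B)}<\delta_0$ has a valley point of order $r$ in the interior of $\mathbb B$.*

*Proof* Below, "close" refers to a fixed neighborhood of the origin and means that the distance tends to zero with $\delta_0$.

The map $x\mapsto(t,f_1(x),\dots,f_{r-1}(x),y)$ is $C^{r+1}$-close to the identity. Using it as a coordinate system, we may assume that $f_i=u_i$ for $i<r$, with $F$ still $C^{r+1}$-close to $F^0$.

By the implicit function theorem, the equation $\nabla_yf_r=0$ has a smooth solution $y=\bar y(t,u)$ that is $C^r$-close to zero. Put $\phi(t,u):=f_r(t,u,\bar y(t,u))$. Then $\partial_t\phi=\partial_tf_r(t,u,\bar y(t,u))$ is $C^r$-close to
$$(r+1)t^r+\sum_{i=1}^{r-1}i\,u_it^{i-1}.$$
Thus $\Psi:=(\partial_t\phi,\dots,\partial_t^r\phi)$ is $C^1$-close to a map that vanishes at the origin and has there the invertible derivative
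$$(t,u)\mapsto\big(1!\,u_1,\dots,(r-1)!\,u_{r-1},(r+1)!\,t\big).$$
Hence $\Psi$ has a zero $(t^*,u^*)$ close to the origin.

At this zero, $\partial_t^{r+1}\phi$ is close to $(r+1)!$ and $\partial_{u_i}\phi$ is close to $-1$. Moreover, $\nabla_y^2f_r$ is close to $2I$, and $\partial_tf_i$ is close to $1$ for $i>r$. The coordinates $(t-t^*,u-u^*,y-\bar y(t,u))$ therefore satisfy (V1)–(V4) with $p=r$. □

## 4 Generic complexity of the finite-difference method

Let $D_hF(x)$ be the matrix with columns $(F(x+he_a)-F(x))/h$, where $e_a$ is the $a$-th coordinate vector, and write $d_k:=x_{k+1}-x_k$. The method of [1] can be stated as follows.

**Algorithm 1**

**Step 0.** Choose $x_0\ne x_1$, $\sigma_1>0$, $\beta>0$ and $\theta\in(0,1]$. Set $k:=1$.

**Step 1.** Set $\tau:=2\sigma_k$ if $\sigma_k<2\sigma_1$, and $\tau:=\sigma_k$ otherwise.

**Step 2.** Set $h:=\beta\sigma_1\|d_{k-1}\|/(\sqrt n\,\tau)$, and let $g_1,\dots,g_m$ be the rows of $D_hF(x_k)$. Choose any $v$ such that
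$$-v\in\operatorname{conv}\{g_1,\dots,g_m\},\qquad\max_i\langle g_i,v\rangle+\tfrac12\|v\|^2\le-\tfrac\theta2\|v\|^2.$$

**Step 3.** Put $d:=v/\tau$. If
$$f_i(x_k)-f_i(x_k+d)\ge\frac\tau4\|d\|^2-\frac{\sigma_1}4\|d_{k-1}\|^2\quad\text{for all }i,$$
set $x_{k+1}:=x_k+d$, $\sigma_{k+1}:=\tau/2$, $k:=k+1$, and go to Step 1. Otherwise double $\tau$ and go to Step 2.

A null step leads to $h=0$, a case not treated in [1]. We read $D_0F$ as $JF$, so that every run is infinite. A run stopped at its first null step is an initial segment of such a run.

The next lemma collects the only properties of the method that we use. The first two are essentially contained in [1]; we prove all three for completeness.

**Lemma 7** *Suppose that A1 holds. There are $b,c>0$, depending only on $L,\sigma_1,\beta$, such that every run satisfies, for all $k\ge1$ and all $i$,*
$$f_i(x_k)-f_i(x_{k+1})\ge b\big(2\|d_k\|^2-\|d_{k-1}\|^2\big),\tag{6}$$
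$$\gamma_F(x_k)\le c\max\{\|d_k\|,\|d_{k-1}\|\},\tag{7}$$
$$\|d_k\|\le c\big(\gamma_F(x_k)+\|d_{k-1}\|\big).\tag{8}$$

*Proof* By induction, $\sigma_k\ge\sigma_1$ and every trial value satisfies $\tau\ge2\sigma_1$. The acceptance test then gives (6) with $b=\sigma_1/4$.

By A1,
$$\|g_i-\nabla f_i(x_k)\|\le e:=\frac{\sqrt nLh}2=\frac{L\beta\sigma_1}{2\tau}\|d_{k-1}\|\le\frac{L\beta}4\|d_{k-1}\|.$$
Step 2 gives $\langle g_i,d\rangle\le-\tau\|d\|^2/2$. If $\tau\ge\tau_0:=\max\{L\beta,2L+2\sigma_1\}$, it follows that
$$f_i(x_k)-f_i(x_k+d)\ge\frac{\tau-L}2\|d\|^2-\frac{\sigma_1}2\|d_{k-1}\|\|d\|\ge\frac\tau4\|d\|^2-\frac{\sigma_1}4\|d_{k-1}\|^2.$$
Such a trial is accepted. By induction, $\sigma_k\le\tau_0$ and $\tau\le2\tau_0$ throughout.

For the accepted trial, let $\bar g$ be the least-norm point of $\operatorname{conv}\{g_i\}$. Comparing convex combinations with the same weights gives $|\|\bar g\|-\gamma_F(x_k)|\le e$; see also [16]. Step 2 implies $\|\bar g\|\le\|v\|$ and $\langle\bar g,v\rangle\le-\|v\|^2/2$, so that $\|v\|\le2\|\bar g\|$. Hence
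$$\gamma_F(x_k)\le2\tau_0\|d_k\|+e,\qquad\|d_k\|\le(\gamma_F(x_k)+e)/\sigma_1,$$
which proves (7) and (8). □

*Remark 1* Under A1, steepest descent with the Armijo rule [6] also satisfies (6)–(8), with suitable constants and an arbitrary auxiliary point $x_0$. Indeed, $\|d_k\|=t_k\gamma_F(x_k)$ with step sizes $0<t_{\min}\le t_k\le1$ [7], and every objective decreases by at least a fixed multiple of $t_k\gamma_F(x_k)^2\ge\|d_k\|^2$. All iteration bounds below therefore hold for that method as well.

Summing (6) gives
$$f_i(x_k)+b\sum_{j=1}^{k-1}\|d_j\|^2\le f_i(x_1)+b\|d_0\|^2.\tag{9}$$

Fix $\sigma_1,\beta,\theta$. For a compact set $K$, define
$$T(F,K,\epsilon):=\sup\ \#\{k\ge1:\ x_k\in K,\ \gamma_F(x_k)>\epsilon\},$$
where the supremum is over all runs of Algorithm 1 on $F$ with $x_0,x_1\in K$. Our first main result bounds this quantity.

**Theorem 1** *Suppose that A1 and S hold. There is a null set $\mathcal N\subset\mathbb R^{m\times n}$, depending only on $F$, with the following property. For every $A\notin\mathcal N$, every compact $K$ and every $\eta>0$, there is $C$ such that*
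$$T(F_A,K,\epsilon)\le C\epsilon^{-(1-1/r)-\eta},\qquad0<\epsilon\le1.$$
*If $F$ is real analytic, then $T(F_A,K,\epsilon)\le C\epsilon^{-(1-1/r)}\log^{r+1}(2/\epsilon)$.*

*Proof* Let $\mathcal N$ be the exceptional set of Lemma 4. In this proof, $f_i$ denotes the $i$-th component of $F_A$. Put
$$e_k:=c\max\{\|d_k\|,\|d_{k-1}\|\},\qquad\Phi_i(k):=f_i(x_k)+\tfrac32b\|d_{k-1}\|^2,\qquad b':=\frac b{2c^2}.$$
By (6) and (7),
$$\gamma_{F_A}(x_k)\le e_k,\qquad\Phi_i(k)-\Phi_i(k+1)\ge b'e_k^2,\qquad0\le\Phi_i(k)-f_i(x_k)\le3b'e_k^2.\tag{10}$$
The value $\Phi_1(1)$ is bounded uniformly over $x_0,x_1\in K$, and $\Phi_1(k)\ge\min_Kf_1$ whenever $x_k\in K$. Thus at most $C$ indices satisfy both $x_k\in K$ and $e_k>1$.

Every other index counted by $T$ belongs, for some $\delta=2^{-l}>\epsilon$ with $l\ge0$, to the set
$$\mathcal K_\delta:=\{k\ge1:\ x_k\in K,\ \gamma_{F_A}(x_k)>0,\ \delta/2<e_k\le\delta\}.$$
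Let $s:=\lceil12+4/b'\rceil$. If $k<k'$ are $s$ positions apart in $\mathcal K_\delta$, then (10) gives
$$f_i(x_k)-f_i(x_{k'})\ge sb'\delta^2/4-3b'\delta^2\ge\delta^2\quad\text{for all }i.$$
Taking every $s$-th index of $\mathcal K_\delta$ therefore produces a $\delta$-chain. Consequently,
$$T(F_A,K,\epsilon)\le C+s\sum_{l\ge0:\ 2^{-l}>\epsilon}N(F_A,K,2^{-l}).$$
Both assertions follow from Lemma 4 by summing a geometric series. □

*Remark 2* Suppose that $f_i(x)/\|x\|\to\infty$ as $\|x\|\to\infty$ for some $i$. By (9), all runs on $F_A$ started in $K$ stay in one larger compact set. Theorem 1 then bounds the index of the first $\epsilon$-critical iterate. Moreover, iteration $k$ makes at most $2+\log_2(\sigma_{k+1}/\sigma_k)$ trials. So, as in [1], the first $k$ iterations of a run without null steps use $\mathcal O(mn(k+\log(\tau_0/\sigma_1)))$ scalar function evaluations.

The second main result shows that a valley point slows the method down, whatever its parameters and however the inexact directions are chosen.

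**Theorem 2** *Suppose that A1 and S hold, and let $x^*$ be a valley point of order $p$ in the interior of a compact set $K$. There is $\bar c>0$ with the following property. For every sufficiently small $\epsilon>0$, there are distinct $x_0,x_1\in K$ such that every run from these points satisfies*
$$x_k\in K\quad\text{and}\quad\gamma_F(x_k)>\epsilon\qquad\text{for }1\le k\le\bar c\,\epsilon^{-(1-1/p)}.$$

*Proof* Let $\rho>0$ be small. All constants below are independent of $\rho$, of $k$ and of the run. Let $x_1$ have valley coordinates $(2\rho,0,0)$, and choose $x_0$ with $0<\|d_0\|^2\le\rho^{p+1}$. There is $c_1>0$ such that the closed ball $B$ with center $x_1$ and radius $2c_1\rho$ lies in $K$ and in the coordinate neighborhood, and $\rho\le t\le3\rho$ on $B$. For small $\rho$, we have $x_0\in B$.

Suppose that $x_k\in B$, with $k\ge1$ and coordinates $(t,u,y)$, and put $E_k:=\sum_{j=1}^{k-1}\|d_j\|^2$. By (9), (V1) and (V3),
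$$u_i\le b\rho^{p+1}\quad(i<r),\qquad\varphi_r(t,u,y)+bE_k\le C\rho^{p+1}.\tag{11}$$
By (V1), (V2) and the mean value theorem, there are numbers $a_i\in[1/C,C]$ such that
$$\varphi_r(t,u,y)\ge\varphi_r(t,0,0)-\sum_{i<r}a_iu_i+\|y\|^2/C.$$
Here $\varphi_r(t,0,0)\ge0$ by (V3), and $-u_i\ge|u_i|-2b\rho^{p+1}$ by (11). Combining these facts with the second inequality in (11), we find
$$\|u\|+\|y\|^2+E_k\le C\rho^{p+1}.\tag{12}$$

It follows that $\omega(t,u)=(p+1)c_*t^p+\mathcal O(\rho^{p+1})$. Lemma 5 and (12) now give a constant $c_2>0$ such that
$$c_2\rho^p\le\gamma_F(x_k)\le C\rho^{(p+1)/2}.\tag{13}$$
We also have $\|d_{k-1}\|\le C\rho^{(p+1)/2}$, by (12) or by the choice of $x_0$. Since $p\ge2$, inequality (8) yields $\|d_k\|\le C\rho^{(p+1)/2}\le c_1\rho$ for small $\rho$. Furthermore, by the Cauchy–Schwarz inequality,
$$\|x_k-x_1\|\le\sqrt{kE_k}\le C\sqrt{k\rho^{p+1}}\le c_1\rho$$
whenever $k\le c_3\rho^{1-p}$, for a suitable $c_3>0$. For such $k$, we conclude that $x_{k+1}\in B$.

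By induction, $x_k\in B$ and (13) holds for all $1\le k\le c_3\rho^{1-p}$. Taking $\rho=(2\epsilon/c_2)^{1/p}$ completes the proof. □

Together, the two theorems determine the generic exponent.

**Corollary 1** *Suppose that $F$ satisfies A1, S and $\|F-F^0\|_{C^{r+1}(\mathbb B)}<\delta_0$. Then $T(F,\mathbb B,\epsilon)=\Omega(\epsilon^{-(1-1/r)})$. Moreover, for almost every $A$ in a neighborhood of zero,*
$$\lim_{\epsilon\to0}\frac{\log T(F_A,\mathbb B,\epsilon)}{\log(1/\epsilon)}=1-\frac1{\min\{m,n\}}.$$

*Proof* The first assertion follows from Lemma 6 and Theorem 2. It also applies to $F_A$ for all small $A$. The matching upper bound is Theorem 1. □

## 5 The test problem

The experiments in [1] use the analytic periodic map $F=(\varrho\cos\vartheta,\varrho\sin\vartheta)$ on $\mathbb R^2$, where
$$\vartheta=0.785+a_1\sin[x]_1+a_2\sin[x]_2,\qquad\varrho=1+\tfrac12\cos[x]_1,$$
with $a_1=0.698$ and $a_2=0.436$. It satisfies A1 and S. The next result shows that it is more degenerate than a generic problem of its size.

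**Corollary 2** *For this map and $K=[0,2\pi]^2$, we have $T(F,K,\epsilon)=\Omega(\epsilon^{-2/3})$. For almost every $A\in\mathbb R^{2\times2}$, we have $T(F_A,K,\epsilon)=\mathcal O(\epsilon^{-1/2}\log^3(2/\epsilon))$.*

*Proof* The second assertion is Theorem 1. For the first, by Theorem 2, it suffices to show that $x^*=(\pi,\pi/2)$ is a valley point of order $3$.

Write $x=x^*+(\xi,t)$ and $\vartheta^*:=1.221\in(0,\pi/2)$. Then
$$\vartheta=\vartheta^*-a_1\sin\xi-a_2(1-\cos t),\qquad\varrho=\tfrac12+\tfrac12(1-\cos\xi).$$
At $x^*$ we have $\partial_tf_1=0$, $\partial_\xi f_1=\frac12a_1\sin\vartheta^*>0$ and $\partial_\xi f_2=-\frac12a_1\cos\vartheta^*$. Hence $t$ and $u:=f_1-f_1(x^*)$ are local coordinates, and $\partial_u\varphi_2(0)=-\cot\vartheta^*<0$. This is (V1).

On the curve $u=0$ we have $\xi=\mathcal O(t^2)$, and expanding $f_1$ gives $a_1\xi+a_2t^2/2=\mathcal O(t^4)$. Since $f_1^2+f_2^2=\varrho^2$, on this curve
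$$f_2^2-f_2(x^*)^2=\varrho^2-\tfrac14=\tfrac14\xi^2+\mathcal O(\xi^4).$$
Using $f_2(x^*)=\frac12\sin\vartheta^*$, we obtain
$$\varphi_2(t,0)=\frac{a_2^2}{16a_1^2\sin\vartheta^*}\,t^4+\mathcal O(t^6).$$
This is (V3) with $p=3$. Conditions (V2) and (V4) are vacuous. □

Thus the exceptional set in Theorem 1 cannot be omitted. The corollary also identifies a mechanism that produces slow starts on this example, both for steepest descent and for Algorithm 1. It does not predict the averages reported in [1]. Those experiments use random starts with $\|x_0-x_1\|=0.1$, whereas our starting pairs approach $x^*$ as $\epsilon\to0$.

## 6 Conclusion

For smooth problems on compact sets, with $\min\{m,n\}\ge2$, almost every linear perturbation lowers the exponent $2$ of [1] to at most $1-1/\min\{m,n\}$, uniformly over the starting points. No notion of genericity that implies density can give a smaller exponent, because the lower bound holds on an open set of problems. Already with two objectives and two variables, the logarithmic behavior of the scalar case can give way to the exponent $1/2$.

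Our upper and lower bounds differ by a factor $\epsilon^{-\eta}$ for smooth objectives and by a logarithmic factor for analytic ones. We do not know whether these factors can be removed, and we have not estimated how the constants depend on $m$ and $n$.
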